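# A Short Proof of the Error Rate Bound for Geometric Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Wasserstein DRO (GDRO), due to Liu, Wu, Li and Cui, approximates its worst-case distribution by a gradient flow on a graph. Its main guarantee is that the relative error after time $t$ is below $e^{-Ct}$. The published proof imports an entropy dissipation theorem, which rests on a compact invariant set, spectral estimates and the second derivative of the energy. In this work, we give a self-contained proof whose estimates use only $\log x\le x-1$ and the Cauchy–Schwarz inequality. The remaining error and the speed of ascent are both compared with a single number, the largest deviation from 1 of the square root of the density ratio. The proof applies to every finite graph and gives an explicit $C$. A short additional step covers the forward Euler iterates, under a bound on the step size that cannot be omitted.

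## 1 Introduction

Distributionally robust optimization (DRO) trains a model against the worst distribution in a ball around the data. Liu *et al.* [1] take this ball in a transport distance on a neighborhood graph. That distance has no closed form, so they search for the worst case by following a gradient flow for a finite time. Their main result, the Global Error Rate Bound [1, Theorem 3.2], says that the relative error of this search decays exponentially.

The work behind that result is done in Theorem 5 of Chow, Li and Zhou [2]. The obstacle there is that an edge conducts in proportion to the probability on it, so the flow could stall near the boundary of the simplex. Accordingly, [2] first confines the trajectory to a compact set, and then obtains separate rates near equilibrium and far from it.

For the flow used in GDRO, *this obstacle does not arise*. An edge conducts in proportion to the probability at its overloaded endpoint. This is exactly the factor needed to turn a difference of logarithms into a difference of square roots, however small the probabilities are.

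In this work, we use this observation to prove a dissipation inequality on the whole open simplex in two displayed estimates (Theorem 3.1). The error rate bound follows for the flow, which is the case proved in [1]. It also follows for the Euler iterates, which are the case named in the statement there (Theorem 3.2). Complete proofs are in Appendix A, and they use no result of [1] or [2].

## 2 Preliminaries on Geometric Wasserstein DRO

**Notations.** $G_0=(V,E,w)$ is an undirected graph on $n$ vertices with at least one edge. The weights are symmetric, positive on edges and zero elsewhere. We write $w_{\min}$ for the least edge weight, $d=\max_i\sum_jw_{ij}$, and $D<n$ for the largest diameter of a connected component, counted in edges. $\mathscr P_o(G_0)$ is the set of strictly positive probability vectors, and $p^0=\hat P_{tr}$ is the uniform one. The model parameter $\theta$ is fixed, so the losses $\ell_i$ are fixed real numbers. For $\beta>0$, the objective is

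$$\mathcal R(p)=\sum_ip_i\ell_i-\beta\sum_ip_i\log p_i .$$

**Distance.** The squared distance $\mathcal{GW}^2_{G_0}(p^0,q)$ is the infimum of $\int_0^1\frac12\sum_{(i,j)\in E}\kappa_{ij}v_{ij}^2\,dt$. It is taken over $C^1$ curves in $\mathscr P_o(G_0)$ from $p^0$ to $q$ and skew-symmetric fields $v$ with $\dot p_i=\sum_j\sqrt{w_{ij}}\,\kappa_{ij}v_{ij}$. The interpolation is *upwind*: $\kappa_{ij}=p_j$ if $v_{ij}>0$, and $\kappa_{ij}=p_i$ otherwise.

**Dynamics.** The gradient flow [1, Equation 5] is $\dot p=\Phi(p)$, where

$$\Phi_i(p)=\sum_jw_{ij}\kappa_{ij}\big[(\ell_i-\beta\log p_i)-(\ell_j-\beta\log p_j)\big].\tag{1}$$

Here $\kappa_{ij}=p_j$ if the bracket is positive, and $\kappa_{ij}=p_i$ otherwise. The Euler scheme [1, Equation 6] is

$$p^{t+\alpha}=p^t+\alpha\Phi(p^t).\tag{2}$$

Both start at $p^0$. In [1] the flow is taken to be a curve in $\mathscr P_o(G_0)$. Appendix A.3 confirms that this curve exists for all time.

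**Error rate.** Let $\mathcal R^*$ be the supremum of $\mathcal R$ over the ball $\{q:\mathcal{GW}^2_{G_0}(p^0,q)\le\mathcal{GW}^2_{G_0}(p^0,p^t)\}$. This is the value $\mathcal R(p^*)$ of [1]. The quantity to be bounded is

$$\text{Error Rate}=\frac{\mathcal R^*-\mathcal R(p^t)}{\mathcal R^*-\mathcal R(p^0)}.$$

If $\ell$ is constant on each component, nothing moves and this ratio is $0/0$. We exclude that case, and we take $t>0$.

## 3 Proposed Method

We first express the objective and the dynamics through the density ratio, and then state the two theorems.

### 3.1 The Objective as a Relative Entropy

Let $\mathscr M$ be the set of $p\in\mathscr P_o(G_0)$ giving mass $|K|/n$ to each component $K$. For a connected graph, $\mathscr M=\mathscr P_o(G_0)$. Since $\Phi$ sums to zero on each component, both dynamics preserve these masses. Define $\pi\in\mathscr M$ by

$$\pi_i=\frac{|K|}{n}\cdot\frac{e^{\ell_i/\beta}}{\sum_{j\in K}e^{\ell_j/\beta}}\qquad(i\in K),$$

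and let $\pi_{\min},\pi_{\max}$ be its smallest and largest entries.

For positive probability vectors $p$ and $q$, applying $\log x\le x-1$ to $q_i/p_i$ and to $p_i/q_i$ gives

$$0\le D_{KL}(p\|q):=\sum_ip_i\log\frac{p_i}{q_i}\le\sum_i\frac{(p_i-q_i)^2}{q_i}.\tag{3}$$

Put $H(p)=D_{KL}(p\|\pi)$. Since $\ell_i-\beta\log\pi_i$ is constant on each component,

$$\mathcal R(\pi)-\mathcal R(p)=\beta H(p)\ge0\qquad(p\in\mathscr M).\tag{4}$$

### 3.2 Optimization

Put $u_i=\log(p_i/\pi_i)$. Equation 1 becomes

$$\Phi_i(p)=\beta\sum_jw_{ij}\kappa_{ij}(u_j-u_i),$$

where *$\kappa_{ij}$ is the probability at the endpoint with the larger $u$*. Edges with $u_i=u_j$ contribute nothing. Collecting the two terms of each edge gives

$$\sum_iu_i\Phi_i(p)=-\beta I(p),\qquad I(p):=\sum_{\{i,j\}\in E}w_{ij}\kappa_{ij}(u_i-u_j)^2,\tag{5}$$

with each edge counted once. As $\sum_i\Phi_i=0$, the flow satisfies $\frac{d}{dt}H=-\beta I$.

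### 3.3 Theoretical Properties

**Theorem 3.1** (Dissipation Inequality). *For every $p\in\mathscr M$,*

$$I(p)\ge\frac{w_{\min}\pi_{\min}}{D}\,H(p).$$

Theorem 3.1 says that the flow is fast wherever the remaining error is large. Its constant does not depend on $p$, so the rate requires no information about where the trajectory goes.

**Theorem 3.2** (Global Error Rate Bound). *Let $C=\beta w_{\min}\pi_{\min}/(2D)$. Let $p^t$ be either*

*(a) the gradient flow at a time $t>0$, or*

*(b) the Euler iterate at a time $t\in\{\alpha,2\alpha,\dots\}$, where $0<\alpha\le m/(4\beta d)$ and $m=\pi_{\min}/(n\pi_{\max})$.*

*Then $p^t\in\mathscr P_o(G_0)$, $\mathcal R^*>\mathcal R(p^0)$, and*

$$0\le\text{Error Rate}<e^{-Ct}.$$

*In particular, the error rate tends to $0$ as $t\to\infty$.*

With $\Delta=\max_i\ell_i-\min_i\ell_i$, we have $\pi_{\min}\ge e^{-\Delta/\beta}/n$. The theorem therefore also holds with the smaller constant

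$$\frac{\beta\,w_{\min}\,e^{-\Delta/\beta}}{2n^2}.$$

This depends only on $\ell,\beta,n$, as asserted in [1], and on the scale $w_{\min}$ of the edge weights, which sets the unit of time. The statement in [1] places no condition on $\alpha$, but Section 4 shows that one is needed.

### 3.4 Connections with the Existing Proof

The proof of [2, Theorem 5] has five parts:

1. An invariant set defined by constraints on all subsets of vertices (Lemma 6).
2. Spectral bounds for a Laplacian that depends on $p$ (Lemma 7).
3. A rate far from equilibrium, from strong convexity (Lemma 8).
4. A rate near equilibrium, from the second time derivative of the energy (Lemma 9).
5. An optimization of the threshold between the two regions.

That argument can be shortened, because the computation in Lemma 8 is valid on the whole invariant set. The shortened version still needs the first three parts. Theorem 3.1 replaces all five.

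The rate improves as well. The constant in [2] carries a factor below $2^{-n}$ from the invariant set, whereas ours is polynomial in $1/n$ for fixed $\Delta$, $\beta$ and $w_{\min}$.

**Remark** (Arithmetic Interpolation). Theorem 5 of [2] is stated for $\kappa_{ij}=(p_i+p_j)/2$. This is at least half the upwind value, so Theorem 3.1 holds for it with half the constant.

## 4 Examples

**1. The step size must be restricted.** Take a single edge of weight $1$, with $\beta=1$ and $\ell=(1,0)$. One Euler step gives $p^\alpha=(\frac{1+\alpha}2,\frac{1-\alpha}2)$, which leaves $\mathscr P_o(G_0)$ if $\alpha\ge1$. Positivity alone is not enough either. As $\alpha\uparrow1$,

$$\mathcal R(p^\alpha)\to1<\tfrac12+\log2=\mathcal R(p^0),$$

so the numerator of the error rate exceeds its denominator.

**2. The factor $\pi_{\min}$ in Theorem 3.1 has the right order.** Take a path on three vertices with unit weights. For $0<\eta<1/3$, let $\ell_i=\beta\log\pi_i$ with

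$$\pi=\Big(\frac{1-\eta}2,\ \eta,\ \frac{1-\eta}2\Big),\qquad p=\Big(\frac{3(1-\eta)}4,\ \frac{3\eta}2,\ \frac{1-3\eta}4\Big).$$

Then $u_1=u_2$, so only the second edge contributes to $I$. As $\eta\to0$, we get $I(p)\sim\frac32\eta\log^23$, while $H(p)\to\frac34\log\frac32-\frac14\log2>0$. Thus $I/H$ has order $\eta=\pi_{\min}$.

## 5 Related Work

Fokker–Planck equations of this kind on graphs were introduced in [3]. Exponential convergence was proved in [4], in $L^2$ through the spectral gap and in entropy through the modified log-Sobolev constant of the graph. [2] allows an additional interaction energy. Its Corollary 10 is an inequality of the form of Theorem 3.1 for the arithmetic interpolation, deduced there from the two-region analysis. [5] treats the upwind flow using a lower bound on the trajectory and a second-derivative computation, and shows that Euler iterates stay positive over a finite horizon. The sequel [6] to [1] uses the rate of [2]. More recently, [7] treats a class of infinite graphs by tracking the infimum and supremum of the density, and [8] uses a Łojasiewicz inequality for a related flow of nonnegative measures.

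The devices used here are classical. Deriving entropy decay from a log-Sobolev inequality, by comparing the dissipation with differences of square roots, is standard for finite Markov chains [9]. Similar comparisons appear for nonlinear finite volume schemes [10], including schemes with upwind mobilities [11]. Cauchy–Schwarz along a path is the method of [12], and the lower bound on the Euler iterates is a discrete minimum principle. The passage from $\pi$ to $\mathcal R^*$ in Equation 7 is the last step of the proof in [1], rearranged. Our contribution is to combine these into a direct proof for the GDRO dynamics that quotes no functional inequality.

## 6 Conclusion

The error rate bound of GDRO follows from comparing both the entropy and its dissipation with $\max_i|\sqrt{p_i/\pi_i}-1|^2$. The comparison gives an explicit rate for the flow and for its Euler discretization, on connected and disconnected graphs.

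## References

[1] J. Liu, J. Wu, B. Li, P. Cui. Distributionally robust optimization with data geometry. *NeurIPS*, 2022.

[2] S.-N. Chow, W. Li, H. Zhou. Entropy dissipation of Fokker–Planck equations on graphs. arXiv:1701.04841.

[3] S.-N. Chow, W. Huang, Y. Li, H. Zhou. Fokker–Planck equations for a free energy functional or Markov process on a graph. *Arch. Ration. Mech. Anal.* 203, 2012.

[4] R. Che, W. Huang, Y. Li, P. Tetali. Convergence to global equilibrium for Fokker–Planck equations on a graph and Talagrand-type inequalities. arXiv:1409.0711.

[5] S.-N. Chow, L. Dieci, W. Li, H. Zhou. Entropy dissipation semi-discretization schemes for Fokker–Planck equations. arXiv:1608.02628.

[6] J. Liu, J. Wu, T. Wang, H. Zou, B. Li, P. Cui. Geometry-calibrated DRO: Combating over-pessimism with free energy implications. arXiv:2311.05054.

[7] J. A. Carrillo, X. Wang. Fokker–Planck equations on discrete infinite graphs. arXiv:2511.12076.

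[8] Q. Mao, X. Wang, X. Xue. Wasserstein geometry of nonnegative measures on finite Markov chains I: Gradient flow. arXiv:2601.13073.

[9] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.

[10] C. Cancès, C. Chainais-Hillairet, M. Herda, S. Krell. Large time behavior of nonlinear finite volume schemes for convection-diffusion equations. arXiv:1911.04962.

[11] C. Cancès, C. Guichard. Convergence of a nonlinear entropy diminishing control volume finite element scheme for solving anisotropic degenerate parabolic equations. *Math. Comp.* 85, 2016.

[12] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 1991.

## A Appendix

### A.1 Proof of Theorem 3.1

Let $s_i=\sqrt{p_i/\pi_i}$ and $\delta=\max_i|s_i-1|$. By Equation 3,

$$H(p)\le\sum_i(s_i-1)^2\big(\sqrt{p_i}+\sqrt{\pi_i}\big)^2\le2\delta^2\sum_i(p_i+\pi_i)=4\delta^2 .$$

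On an edge with $s_i>s_j$, the upwind rule gives $\kappa_{ij}=p_i=\pi_is_i^2$. Since $\log(s_i/s_j)\ge1-s_j/s_i$,

$$\kappa_{ij}(u_i-u_j)^2=4\pi_i\Big(s_i\log\frac{s_i}{s_j}\Big)^2\ge4\pi_{\min}(s_i-s_j)^2 .$$

As $p$ and $\pi$ have the same mass on each component, each component has a vertex with $s\le1$ and a vertex with $s\ge1$. So $s$ changes by at least $\delta$ along some path of at most $D$ edges. By Cauchy–Schwarz, the terms $(s_i-s_j)^2$ on this path sum to at least $\delta^2/D$. Hence $I(p)\ge4w_{\min}\pi_{\min}\delta^2/D\ge w_{\min}\pi_{\min}H(p)/D$. $\square$

### A.2 Proof of Theorem 3.2

Since $\ell$ is nonconstant on some component, $p^0\ne\pi$ and $H(p^0)>0$. It suffices to show that

$$H(p^t)<e^{-Ct}H(p^0).\tag{6}$$

Indeed, the ball contains $p^t$ and lies in $\mathscr M$. The latter is automatic for a connected graph, and is checked in A.3 otherwise. Equations 4 and 6 then give $\mathcal R(p^0)<\mathcal R(p^t)\le\mathcal R^*\le\mathcal R(\pi)$, so

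$$0\le\text{Error Rate}=1-\frac{\mathcal R(p^t)-\mathcal R(p^0)}{\mathcal R^*-\mathcal R(p^0)}\le1-\frac{\mathcal R(p^t)-\mathcal R(p^0)}{\mathcal R(\pi)-\mathcal R(p^0)}=\frac{H(p^t)}{H(p^0)}<e^{-Ct}.\tag{7}$$

**(a) The flow.** By Equation 5 and Theorem 3.1, $\frac d{dt}H=-\beta I\le-2CH$. Thus $e^{2Ct}H(p^t)$ is nonincreasing, which gives Equation 6.

**(b) The Euler scheme.** Let $b=\pi/(n\pi_{\max})$, so that $p^0_i\ge b_i\ge m$ for all $i$. Suppose that $p\in\mathscr M$ and $p\ge b$, and put $p'=p+\alpha\Phi(p)$.

Since $b$ is proportional to $\pi$ and $p_j\ge b_j$, we have $u_i-u_j\le\log(p_i/b_i)\le(p_i-b_i)/m$. With $0\le\kappa_{ij}\le1$, this gives

$$p_i'-b_i\ge\Big(1-\frac{\alpha\beta d}m\Big)(p_i-b_i)\ge0 .$$

By induction, every iterate lies in $\mathscr M$ and is at least $b$.

By Cauchy–Schwarz, $\Phi_i^2\le\beta^2d\sum_jw_{ij}\kappa_{ij}(u_i-u_j)^2$, so $\sum_i\Phi_i^2\le2\beta^2d\,I(p)$. Equations 3 and 5 now yield

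$$H(p')=\sum_ip_i'u_i+D_{KL}(p'\|p)\le H(p)-\alpha\beta I(p)+\frac{2\alpha^2\beta^2d}mI(p)\le H(p)-\frac{\alpha\beta}2I(p).$$

By Theorem 3.1, $H(p')\le(1-\alpha C)H(p)$. Since $0<1-\alpha C<e^{-\alpha C}$, iterating gives Equation 6. $\square$

### A.3 Well-Posedness of the Setting

**The flow exists for all time.** We can write

$$\Phi_i=\beta\sum_jw_{ij}\big[p_j(u_j-u_i)_+-p_i(u_i-u_j)_+\big],$$

so $\Phi$ is locally Lipschitz and solutions are unique. By part (b), which does not use part (a), the Euler polygons stay in the compact convex set $\{p\in\mathscr M:p\ge b\}$. On this set $\Phi$ is bounded and uniformly continuous. By Arzelà–Ascoli, as $\alpha\to0$ a subsequence converges locally uniformly to a solution on $[0,\infty)$ in the same set.

**The ball lies in $\mathscr M$.** Admissible curves conserve the mass of each component, so it is enough to check that the radius is finite. For either dynamics, $p_i^t-p_i^0=\sum_jF_{ij}$, where the accumulated edge flux $F$ is skew-symmetric. Along the straight segment from $p^0$ to $p^t$, take $v_{ij}=F_{ij}/(\sqrt{w_{ij}}\,\kappa_{ij})$ on each edge, with $\kappa_{ij}$ chosen upwind by the sign of $F_{ij}$. This field is admissible and bounded, so its cost is finite.

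### A.4 Limitations

The step-size bound is sufficient and is not claimed to be sharp. Both it and $C$ can be exponentially small in $\Delta/\beta$. The argument uses the exact form of Equation 4, so it does not cover the interaction energies of [2, 6], which do not occur in the theorem of [1].
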